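# THE MINIMUM COMPRESSION LOSS OF ADAPTIVE REGRESSION NETWORKS WITH DRIFTING BIASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how small the *compression loss* can be when $N$ agents with different regression models track their $M$-dimensional Pareto solution under a bit budget. The data are Gaussian with known positive definite covariances. The Pareto solution is an isotropic random walk with step $\mu\to0$, and the *biases* of the agents vary adversarially, at a speed that vanishes more slowly than $\sqrt\mu$. Agent $k$ broadcasts $\mu r_k$ bits per iteration on average, on a fixed schedule, with $r_1\le\dots\le r_N$. On every strongly connected network, the smallest time-averaged loss over all causal interactive strategies equals $\mu M^2\max_k \log_2(1+k)/r_k$ up to universal constants. For a total budget of $X$ bits per iteration and large $N$, the minimum is $(1+o(1))\,\mu^2M^2N\log_2N/(4X)$. The uniform allocation attains it, whatever the weights, noise levels and bias magnitudes. The logarithm is due to the variation of the biases: with constant biases, identical agents on a complete graph pay at most a $\log\log N$ factor.

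***Index Terms*—** Adaptive networks, compression loss, Pareto solution, bit allocation, lower bounds.

## 1. INTRODUCTION AND RELATED WORK

The agents of a learning network often observe data generated by different models. Cooperation then leads them to a Pareto solution, where their individual gradients do not vanish. These residual gradients are called biases. They cancel in a weighted sum, but each agent has to encode its message before the cancellation occurs.

Carpentiero, Matta and Sayed [1] quantified this effect for the ACTC (Adapt-Compress-Then-Combine) strategy with constant models. Their upper bound on the mean-square-error contains a compression loss that grows with each agent's Perron weight, gradient noise and bias. Minimizing it assigns more bits to central, noisy and biased agents. The journal version [2] treats a common model, for which the biases are zero. We ask which of these dependencies remain when *every* strategy is allowed.

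Later algorithms reduce the loss. Differential error feedback removes it to first order in the step-size at a bounded bit-rate [3], and error feedback has been combined with exact diffusion [4]. Tracking guarantees under compression appear in [5]. These works analyze particular algorithms. Lower bounds for rate-limited tracking are available for sensors that observe one common source [6] and for a single link [7]. Neither setting has biases that cancel across agents.

The closest ideas come from the coding of sums. Modular codes for sums originate with Körner and Marton [8]. Krithivasan and Pradhan [9] extended them to Gaussian sources, and Wagner [10] proved near-optimality for two encoders. Modular quantization is used for decentralized learning in [11], and Viola [12] proved an $N\log N$ bound for testing a modular sum. The lower bounds in [10, 12] concern static problems. In tracking, agents can also trade precision against delay, reuse earlier messages and interact indefinitely.

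This work solves the tracking problem with drifting biases, in the Gaussian small-drift setting of Sec. 2. Specifically: i) we characterize the minimum compression loss for every bit allocation and every strongly connected graph, up to universal constants; ii) we find the exact leading constant for large networks, and show that optimizing the allocation then gives no leading-order gain; and iii) we show by example that drifting biases cost an unbounded factor more than constant ones. To our knowledge, these are the first matching bounds for this problem.

The converse uses three known tools: auxiliary variables that make sources conditionally independent [13], the rectangle property of protocols, and the I-MMSE identity [14]. Its main step assigns the innovations of different time intervals to disjoint groups of agents, so that their estimation errors add.

**Notation.** $\log$ has base two and $\ln$ is natural. $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_p=(\mathbb E\|x\|^p)^{1/p}$. We write $\operatorname{mmse}(x\mid y)=\mathbb E\|x-\mathbb E[x\mid y]\|^2$. The representative of $x$ modulo $A$ in $[-A/2,A/2)$ is $\langle x\rangle_A$.

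## 2. BACKGROUND

At times $i=1,2,\dots$, each of $N\ge2$ agents observes a regressor $u_{k,i}\in\mathbb R^M$ and a response
$$d_{k,i}=u_{k,i}^\top w^o_{k,i}+v_{k,i}.\tag{1}$$

**Assumption 1 (Gaussian Data).** *The variables $u_{k,i}\sim\mathcal N(0,R_k)$ and $v_{k,i}\sim\mathcal N(0,\sigma_k^2)$ are mutually independent and independent of the models. All $R_k>0$ and $\sigma_k>0$ are known.* □

Fix known positive weights $\pi_k$ with unit sum. In [1] they are the Perron weights. Put $H=\sum_k\pi_kR_k$ and $P_k=\pi_kH^{-1}R_k$, so that $\sum_kP_k=I$. The minimizer of the $\pi$-weighted quadratic risk and the biases are
$$w_i^\star=\sum_kP_kw^o_{k,i},\qquad b_{k,i}=2R_k(w_i^\star-w^o_{k,i}).\tag{2}$$
Specifying the local models is equivalent to specifying $w_i^\star$ and biases with $\sum_k\pi_kb_{k,i}=0$. We also define
$$\Gamma=\sum_k\sigma_k^2P_kR_k^{-1}P_k^\top=H^{-1}\Big(\sum_k\pi_k^2\sigma_k^2R_k\Big)H^{-1}.\tag{3}$$

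A steady-state lower bound over all strategies requires a moving target, since a fixed one can be learned with vanishing error.

**Assumption 2 (Drift).** *We have $w_0^\star=0$, and the increments of $w_i^\star$ are i.i.d. $\mathcal N(0,\mu^2I)$. The biases form an unknown deterministic sequence with*
$$\sum_k\pi_kb_{k,i}=0,\qquad\|b_{k,i+1}-b_{k,i}\|\le\beta_\mu,\tag{4}$$
*where the known bound satisfies $\beta_\mu\to0$ and $\beta_\mu/\sqrt\mu\to\infty$ as $\mu\to0$.* □

The magnitude of the biases is unrestricted. A step-size matched to this drift has order $\mu$.

### 2.1. Network Graph and Admissible Strategies

**Assumption 3 (Communication).** *The agents lie on a strongly connected directed graph. At time $i$, agent $k$ broadcasts $x_{k,i}\ge0$ bits to its out-neighbors. The lengths are chosen in advance and obey*
$$\limsup_{n\to\infty}\frac1n\sum_{i\le n}x_{k,i}\le\mu r_k.\tag{5}$$
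*Its messages and its estimate $w_{k,i}$ are arbitrary causal functions of its data, the messages it has received, and common randomness.* □

We label the agents so that $0<r_1\le\dots\le r_N$. The best achievable steady-state error is
$$\mathcal E_\mu=\inf_{\text{strategies}}\ \sup_{\text{biases}}\ \max_k\ \limsup_{n\to\infty}\frac1n\sum_{i\le n}\mathbb E\|w_{k,i}-w_i^\star\|^2.\tag{6}$$
Let $\Delta^-$ and $\Delta^+$ be the lower and upper limits of
$$\mathcal E_\mu/\mu-\operatorname{Tr}\Gamma^{1/2}\tag{7}$$
as $\mu\to0$, with all other parameters fixed.

### 2.2. A Modular Aggregation Strategy

Fix $\varepsilon\in(0,1/2]$ and set
$$A=\frac{200}\varepsilon,\quad B_k=\Big\lceil\log\big(A\varepsilon^{-3/2}k^{(1+\varepsilon)/2}\big)\Big\rceil,\quad h=M\max_k\frac{B_k+B_1+4}{r_k},\quad T=\Big\lceil\frac h\mu\Big\rceil.\tag{8}$$
Let $V>0$ solve the Riccati equation $V^{-1}=(V+\mu^2I)^{-1}+\Gamma^{-1}$. Put $F=V\Gamma^{-1}$ and $\alpha=\sqrt{\beta_\mu}$. Diagonalizing $\Gamma$ shows that $V=\mu\Gamma^{1/2}+O(\mu^2)$ and $0<F<I$.

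For $t\ge1$, let $2^{\nu(t)}$ be the largest power of two dividing $t$, and write $t'=t-2^{\nu(t)}$.

— *Adaptation step.* Starting from zero, each agent runs
$$\begin{aligned}
y_{k,i}&=\phi_{k,i-1}+R_k^{-1}u_{k,i}(d_{k,i}-u_{k,i}^\top\phi_{k,i-1}),\\
\phi_{k,i}&=(1-\alpha)\phi_{k,i-1}+\alpha y_{k,i},\\
\psi_{k,i}&=(I-F)\psi_{k,i-1}+FP_ky_{k,i}.
\end{aligned}\tag{9}$$

— *Compression step.* Round $t$ starts at time $tT$ and treats each entry separately. It uses a spanning tree directed toward agent 1. Agent $k$ adds its entry of $\psi_{k,tT}/(\mu\sqrt T)$ to the values received from its children. It quantizes the result with step $A2^{-B_k}$ and fresh subtractive dither, and sends the index modulo $2^{B_k+2\nu(t)}$. The index produced by agent 1 is relayed unchanged to everyone. Within $2N$ iterations, all agents know
$$c_t=a_t+q_t\quad\text{modulo }A4^{\nu(t)},\tag{10}$$
where $a_t$ is the entry of $\sum_k\psi_{k,tT}/(\mu\sqrt T)$ and $q_t$ is the sum of the quantization errors.

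— *Reconstruction step.* With $\hat c_0=0$, every agent computes
$$\hat c_t=\hat c_{t'}+\langle c_t-\hat c_{t'}\rangle_{A4^{\nu(t)}}.\tag{11}$$
It uses $\mu\sqrt T\hat c_t$ as its estimate for $T$ iterations, starting at time $tT+2N$. The varying modulus prevents wrap-around errors from accumulating.

## 3. STEADY-STATE PERFORMANCE

**Theorem 1 (Minimum Compression Loss).** *There is a universal constant $C$ such that, under Assumptions 1–3, for every $\varepsilon\in(0,1/2]$ and $c_\varepsilon=C\log(1/\varepsilon)$,*
$$(1-\varepsilon)\frac{M^2}4\max_k\frac{\log k-c_\varepsilon}{r_k}\ \le\ \Delta^-\ \le\ \Delta^+\ \le\ (1+\varepsilon)\frac{M^2}4\max_k\frac{\log k+c_\varepsilon}{r_k}.\tag{12}$$
*Moreover,*
$$\Delta^-\ge\frac{M^2}{12\,r_1}.\tag{13}$$
*The lower bounds hold even if every agent hears every message and all biases have norm at most $\beta_\mu/2$.*

*Proof.* See Appendix A for the lower bounds and Appendix B for the upper bound. ■

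The optimal error thus has two components.

— *Error without compression.* This is $\mu\operatorname{Tr}\Gamma^{1/2}$. Appendix A shows that unlimited communication cannot improve it, and (12) shows that it is approached as the rates grow. To relate it to [1], take zero biases and matrices $R_k$ proportional to $I$. At effective step-size $\bar\mu$, the uncompressed term of [1] is $\bar\mu\operatorname{Tr}(H\Gamma)$. Adding the usual lag term $\mu^2\operatorname{Tr}(H^{-1})/(4\bar\mu)$ [15] and optimizing $\bar\mu$ gives exactly $\mu\operatorname{Tr}\Gamma^{1/2}$.

— *Compression loss.* Its bounds depend only on the dimension and the ordered rates. The weights, the noise levels and the graph do not appear. Vanishingly small biases already force the lower bound, and arbitrarily large ones do not affect the upper bound.

**Corollary 1 (Bit Allocation).** *Under Assumptions 1–3:*

*(a) Both $\Delta^-$ and $\Delta^+$ lie within universal constant factors of $M^2\max_k\log(1+k)/r_k$.*

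*(b) As $N\to\infty$, the infimum of either quantity over allocations with mean rate $\bar r$ is*
$$\Big(1+O\Big(\frac{\log\log N}{\log N}\Big)\Big)\frac{M^2\log N}{4\bar r},\tag{14}$$
*with a universal implied constant. The uniform allocation attains (14).*

*Proof.* For (a), take $\varepsilon=1/2$. The upper bound is immediate. For the lower bound, use (12) for indices with $\log k\ge2c_{1/2}$, and (13) for the boundedly many others.

For (b), take $\varepsilon=1/\log N$. Every allocation has $r_k\le N\bar r/(N-k+1)\le\bar r/(1-\varepsilon)$ at $k=\lceil\varepsilon N\rceil$. Use this index in the lower bound of (12), and $r_k\equiv\bar r$ in the upper bound. ■

With the total budget $X=\mu N\bar r$, the loss $\mu\Delta^\pm$ in (14) becomes $(1+o(1))\mu^2M^2N\log N/(4X)$. The limit $\mu\to0$ is taken before $N\to\infty$.

## 4. ILLUSTRATIVE EXAMPLES

*Favoring influential agents.* Fix $\vartheta\in(0,1)$. Give half of the agents the rate $(1+\vartheta)\bar r$ and the other half $(1-\vartheta)\bar r$. By (12), the minimum loss is $(1+o(1))/(1-\vartheta)$ times that of the uniform allocation as $N\to\infty$. This holds even if the favored half carries almost all of the weight and noise.

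The allocation rule of [1] optimizes a bound for ACTC with constant models, and its advice does not extend to optimal strategies under drifting biases. The reason is that even a lightly weighted agent can hold part of what is needed to cancel the biases of the others.

*Constant and drifting biases.* The next result identifies the source of the factor $\log N$.

**Proposition 1 (Constant Biases).** *Under Assumptions 1–3, let $N\ge4$ agents on a complete graph have equal weights, covariances and noise variances, and a common rate $\bar r$. If the supremum in (6) is restricted to constant biases, of any magnitude, then*
$$\Delta^+\le C\,\frac{M^2\log\log N}{\bar r}\tag{15}$$
*for a universal constant $C$.*

*Proof.* See Appendix C. ■

On this network, small drifting biases cost at least a factor of order $\log N/\log\log N$ more than arbitrarily large constant ones. The optimal loss therefore cannot be described through the norms of the biases alone.

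## 5. CONCLUSION

For Gaussian regression with a slowly drifting Pareto solution and adversarially drifting biases, we found the order of the minimum compression loss for every allocation and every strongly connected network. For large networks we found its leading constant, which uniform allocation and scalar modular quantization attain. Singular or unknown local covariances, anisotropic drift, data-dependent message lengths, and bias speeds below those of Assumption 2 remain open.

## APPENDIX A. PROOF OF THE LOWER BOUNDS

Symbols defined in an appendix are local to it.

### A.1. Estimating Hidden Sums

Let $G_1,\dots,G_n$ be disjoint groups of $g$ agents each. Let $S_1,\dots,S_n$ and $X_k$, $k\in\bigcup_sG_s$, be independent $\mathcal N(0,I_M)$ vectors, and let $\omega$ be independent of them. Everyone knows $\omega$ and
$$Y_s=S_s-\sum_{k\in G_s}X_k,\qquad s=1,\dots,n.$$
Agent $k$ also knows $X_k$. Further agents without private inputs may take part. The agents broadcast bits on a fixed schedule, producing a transcript $\Pi$. Write $X_{-k}$ for the inputs other than $X_k$, and $W_k=(X_{-k},Y,\omega)$.

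**Lemma 1.** *Suppose that $\Pi$ takes at most $2^{B_k}$ values for each fixed $W_k$. Let $\bar B_s$ be the mean of $B_k$ over $G_s$, and let $\mathcal D=\operatorname{mmse}(\sum_sS_s\mid\Pi,Y,\omega)$. If $0<\varepsilon<1$ and $\varepsilon g>1$, then*
$$\mathcal D\ge(1-\varepsilon)\sum_{s=1}^n\Big[(1-\varepsilon)M-\frac{2\bar B_s}{\log(\varepsilon g)}\Big].\tag{16}$$
*If $n=g=1$, then $\mathcal D\ge M/2-\bar B_1\ln2$.*

*Proof.* **One agent.** Fix $k\in G_s$ and $\tau\in(0,1)$. With a fresh standard Gaussian vector $Z$, put $\xi=\tau S_s+\sqrt{\tau(1-\tau)}Z$. Then $\xi\sim\mathcal N(0,\tau I)$ is independent of $S_s-\xi$. Define
$$m_k(\tau)=\operatorname{mmse}(X_k\mid\Pi,W_k,X_k-\xi).$$
The variable $W_k$ reveals $X_k-S_s$, and given $W_k$ the vector $X_k$ is Gaussian with covariance $I/2$. Also,
$$X_k-\xi=(1-\tau)X_k+\tau(X_k-S_s)-\sqrt{\tau(1-\tau)}Z.$$
Given $W_k$, observing $X_k-\xi$ is therefore equivalent to observing $O_\gamma=\sqrt\gamma X_k-Z$ with $\gamma=1/\tau-1$.

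The I-MMSE identity [14] states that $I(X;O_\gamma)=\frac12\int_0^\gamma\operatorname{mmse}(X\mid O_x)\,dx$ nats for every square-integrable input $X$. Apply it conditionally on $W_k$ and on $(W_k,\Pi)$, and subtract. Since $\Pi$ is a function of $(X_k,W_k)$,
$$\frac12\int_0^\gamma\Big[\frac M{2+x}-m_k\Big(\frac1{1+x}\Big)\Big]dx=I(\Pi;O_\gamma\mid W_k)\le B_k\ln2.$$
The integrand is nonnegative. Changing variables and restricting the range gives
$$\int_{1/g}^{\varepsilon}\Big[\frac M{1+\tau}-\frac{m_k(\tau)}\tau\Big]\frac{d\tau}\tau\le2B_k\ln2.$$
Thus, when $\ln\tau$ is uniform on $[-\ln g,\ln\varepsilon]$,
$$\mathbb E_\tau\frac{m_k(\tau)}\tau\ge(1-\varepsilon)M-\frac{2B_k}{\log(\varepsilon g)}.\tag{17}$$

**Adding the errors.** Fix $\tau\in[1/g,\varepsilon]$. Choose subsets $G'_s\subseteq G_s$ of size $\lfloor1/\tau\rfloor$, with union $G'$. Split each $S_s$ into independent Gaussian summands,
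$$S_s=\xi^0_s+\sum_{k\in G_s'}\xi_k,\qquad\xi_k\sim\mathcal N(0,\tau I).$$
Let $\mathcal G$ consist of $\omega$, all $\xi_s^0$, the $X_k$ with $k\notin G'$, and the differences $X_k-\xi_k$ with $k\in G'$. Then $\mathcal G$ determines $Y$, and the $X_k$, $k\in G'$, are independent given $\mathcal G$.

For fixed $\mathcal G$, a given transcript occurs exactly when each agent's input is consistent with that agent's own messages. This is a product event, so the inputs remain independent given $(\mathcal G,\Pi)$. Since $\sum_sS_s=\sum_sY_s+\sum_kX_k$,
$$\mathcal D\ge\sum_{k\in G'}\operatorname{mmse}(X_k\mid\Pi,\mathcal G)\ge\sum_{k\in G'}\operatorname{mmse}(X_k\mid\Pi,\mathcal G,X_{-k})=\sum_{k\in G'}m_k(\tau).\tag{18}$$
For the equality, note that $(W_k,X_k-\xi_k)$ determines $S_s-\xi_k$ and all other sums $S_{s''}$. The pair $(\mathcal G,X_{-k})$ adds only the splitting of these known sums, which is conditionally independent of $(X_k,\Pi)$.

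Average (18) over uniformly chosen subsets, use $\lfloor1/\tau\rfloor\ge(1-\varepsilon)/\tau$, and then average over $\tau$. By (17), this proves (16).

If $n=g=1$, then $S_1$ is Gaussian with covariance $I/2$ given $(Y,\omega)$. The Gaussian distortion-rate bound gives $\mathcal D\ge\frac M22^{-2\bar B_1/M}\ge M/2-\bar B_1\ln2$. ■

### A.2. An Ideal Tracking Experiment

Fix $\varepsilon\in(0,1/2]$, numbers $h,\delta>0$, groups $G_1,\dots,G_n$, and an agent $\ell$ outside the groups. Let $a$ be a positive multiple of $h$, and let $h/\eta$ be an integer.

A *window* consists of $J=(a+nh)/\eta$ blocks. Its last $nh/\eta$ blocks form $n$ equal *frames*, numbered backward, so that frame 1 is the most recent.

Let $\theta_0=0$, let $\theta_t$ have independent $\mathcal N(0,\eta I)$ increments, and let $\bar y_t$ equal $\theta_t$ plus independent $\mathcal N(0,\Gamma/\eta)$ noise. At the start of block $t$:

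- each agent $k\ne\ell$ observes an independent vector $z_{k,t}\sim\mathcal N(0,KI)$;
- agent $\ell$ observes $\bar y_t-\sum_{k\ne\ell}z_{k,t}$.

At the end, agent $\ell$ estimates $\theta_J$.

Let $\hat\theta_t=\mathbb E[\theta_t\mid\bar y_1,\dots,\bar y_t]$, with error covariance $C_t$. Along an eigenvector of $\Gamma$ with eigenvalue $\lambda^2$, the Kalman recursion reads
$$c_t=\frac{c_{t-1}+\eta}{1+\eta(c_{t-1}+\eta)/\lambda^2}=c_{t-1}+\eta\Big(1-\frac{c_{t-1}^2}{\lambda^2}\Big)+O(\eta^2),\qquad c_0=0.$$
Hence $c_t-\lambda\tanh(t\eta/\lambda)\to0$ uniformly over the window as $\eta\to0$. For $a$ large and then $\eta$ small, we have $\operatorname{Tr}C_J\ge\operatorname{Tr}\Gamma^{1/2}-\delta$, and the increment of $\hat\theta$ over each frame has covariance
$$hI+C_{\rm start}-C_{\rm end}\ge(1-\varepsilon)hI.$$

Each frame increment is independent of the values of $\bar y$ preceding that frame. Using fresh Gaussian noise, split the increment over frame $s$ into $\sqrt{(1-\varepsilon)h}\,S_s$ and an independent remainder, where $S_s\sim\mathcal N(0,I)$. Gaussian regression of the stacked vector $\bar y$ on $S$ gives
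$$\bar y=\sum_sD_sS_s+\bar y^\circ,$$
with $\bar y^\circ$ independent of $S$. The rows of $D_s$ preceding frame $s$ vanish.

If $K\ge\max_s\|D_s\|^2$, we can also write $z_k=D_sX_k+z_k^\circ$ for $k\in G_s$, with independent Gaussian terms and $X_k\sim\mathcal N(0,I_M)$. Collect in $\omega$:

- the vectors $\bar y^\circ$ and $\hat\theta_J-\sqrt{(1-\varepsilon)h}\sum_sS_s$;
- all $z_k^\circ$, and the observations of the ungrouped agents other than $\ell$;
- the randomness of the strategy.

Then $\omega$ is independent of $(S,X)$. The observations of agent $\ell$ are functions of $(Y,\omega)$. Those of $k\in G_s$ are functions of $(X_k,\omega)$ and do not involve $X_k$ before frame $s$. Given $W_k$, the entire transcript is therefore determined by the bits that $k$ sends in frames $s,\dots,1$. Lemma 1 applies with $B_k$ equal to their number.

The Kalman error $\theta_J-\hat\theta_J$ is independent of $(S,X,\omega)$. Every estimate $\tilde\theta$ by agent $\ell$ consequently satisfies
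$$\mathbb E_{\rm ideal}\|\tilde\theta-\theta_J\|^2\ge\operatorname{Tr}\Gamma^{1/2}-\delta+(1-\varepsilon)h\,\mathcal D.\tag{19}$$
With unlimited communication, the same bound holds without the last term.

### A.3. Reduction from Regression

Divide time into blocks of $L=\lfloor\eta/\mu\rfloor$ iterations. For each block $t$, draw $z_{k,t}$ as above for $k\ne\ell$, and put $z_{\ell,t}=-\sum_{k\ne\ell}z_{k,t}$. Throughout the block, set
$$w^o_{k,i}=w_i^\star+\sqrt\mu\,P_k^{-1}z_{k,t},\quad\text{that is,}\quad b_{k,i}=-2\sqrt\mu\,\pi_k^{-1}Hz_{k,t}.\tag{20}$$
If any of these biases has norm above $\beta_\mu/2$, set all biases in that block to zero. Every realization then satisfies (4).

Consider $J$ consecutive blocks starting after time $i_0$. Reveal the entire past to all agents, including $w^\star_{i_0}$, and subtract $u_{k,i}^\top w^\star_{i_0}$ from the responses. The centered data are independent of the past, which now acts as common randomness. Put $\theta_t=(w^\star_{i_0+tL}-w^\star_{i_0})/\sqrt\mu$.

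We modify the joint law of $\theta$ and the centered data in four steps, bounding the total variation cost of each.

1. Remove the truncation of the biases. The cost vanishes as $\mu\to0$, because $\beta_\mu/\sqrt\mu\to\infty$.

2. In the responses, replace $w_i^\star$ by its value at the end of the block. Given the models and regressors, this shifts Gaussian means. The relative entropy is at most
$$JL^2\mu^2\sum_k\frac{\operatorname{Tr}R_k}{2\sigma_k^2}\le\eta(a+nh)\sum_k\frac{\operatorname{Tr}R_k}{2\sigma_k^2}.$$
By Pinsker's inequality, the cost vanishes as $\eta\to0$.

3. The data of agent $k$ in block $t$ are determined by its regressor matrix $U$, its least-squares residual and its least-squares estimate. Multiplying that estimate by $P_k/\sqrt\mu$ gives
$$y_{k,t}=P_k\theta_t+z_{k,t}+e_{k,t}.$$
Given $U$, the error $e_{k,t}$ is Gaussian, independent of the residual, with covariance $\sigma_k^2P_k(\mu U^\top U)^{-1}P_k^\top$. Replace $\mu U^\top U$ in this covariance by its limit in probability $\eta R_k$. Also replace the increment covariance $\mu LI$ of $\theta$ by $\eta I$. The Gaussian vectors involved have fixed dimension, so the cost vanishes as $\mu\to0$. The regressors and residuals are now independent of $(\theta,y)$ and may be made public.

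4. The sum $\bar y_t=\sum_ky_{k,t}$ now equals $\theta_t$ plus $\mathcal N(0,\Gamma/\eta)$ noise. Replace $y_{k,t}$ by $z_{k,t}$ for $k\ne\ell$, and adjust $y_{\ell,t}$ to preserve the sum. Given $(\theta,e)$, this shifts a Gaussian vector with covariance $KI$. The relative entropy is at most $\sum_{k\ne\ell,t}\mathbb E\|P_k\theta_t+e_{k,t}\|^2/(2K)$, which vanishes as $K\to\infty$.

The result is the experiment of Sec. A.2, and the original strategy runs causally in it. Let $\kappa$ be the total cost. It depends on neither the strategy nor the position of the window.

Take any time $i$ in the last block and put $\tilde\theta=(w_{\ell,i}-w^\star_{i_0})/\sqrt\mu$. Let $[\cdot]$ denote projection onto the ball of radius $\rho$. Projection is nonexpansive, and $(w_i^\star-w_{i_0}^\star)/\sqrt\mu$ is within $\sqrt{M\eta}$ of $\theta_J$ in $L^2$. Therefore
$$\begin{aligned}
\mathbb E\min\Big\{\frac{\|w_{\ell,i}-w_i^\star\|^2}\mu,4\rho^2\Big\}\ \ge\ &\mathbb E_{\rm ideal}\|[\tilde\theta]-\theta_J\|^2-4\rho\sqrt{M\eta}-4\rho^2\kappa\\
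&-4\,\mathbb E_{\rm ideal}\big[\|\theta_J\|^2\,1\{\|\theta_J\|>\rho\}\big].
\end{aligned}\tag{21}$$
In the ideal experiment, $\theta_J\sim\mathcal N(0,(a+nh)I)$. Having fixed $a$, choose $\rho$ large, then $\eta$ small, then $K$ large. For all sufficiently small $\mu$, the three subtracted terms total at most $\delta$.

### A.4. Time Averaging

Suppose that all grouped agents have $r_k\le r$. Slide the window one block at a time. Each block belongs to the last $s$ frames of at most $sh/\eta$ windows. By (5), the long-run average of $\bar B_s$ is at most $shr$.

Average (21) over time and apply (19) and Lemma 1. The truncated loss is bounded, so the reverse Fatou lemma transfers the bound from the random biases (20) to the supremum in (6). Letting $\delta\to0$, we obtain, for $\varepsilon g>1$,
$$\Delta^-\ge(1-\varepsilon)^2h\Big[n(1-\varepsilon)M-\frac{hr\,n(n+1)}{\log(\varepsilon g)}\Big].\tag{22}$$

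For $n=g=1$, we obtain $\Delta^-\ge(1-\varepsilon)h(M/2-hr\ln2)$ instead. Take $G_1=\{1\}$, $\ell=N$, $h=M/(4r_1\ln2)$ and $\varepsilon\to0$. Since $16\ln2<12$, this proves (13).

Now let $k\ge16/\varepsilon^2$. Take $\ell=N$, $n=\lceil1/\varepsilon\rceil$ and $g=\lfloor(k-1)/n\rfloor\ge\varepsilon k/4$. Form the groups among agents $1,\dots,k-1$, so that we may use $r=r_k$. The choice
$$h=\frac{(1-\varepsilon)M\log(\varepsilon g)}{2r_k(n+1)}$$
in (22) yields
$$\Delta^-\ge(1-\varepsilon)^5\,\frac{M^2\log(\varepsilon^2k/4)}{4r_k}.$$
Replace $\varepsilon$ by $\varepsilon/5$. For large enough $C$, the indices not covered have $\log k\le c_\varepsilon$, and for them (13) suffices. This proves the lower bound in (12). ■

## APPENDIX B. PROOF OF THE UPPER BOUND

We analyze the strategy of Sec. 2.2 using three standard facts.

- With subtractive uniform dither, a quantizer of step $\delta$ has an error uniform on $[-\delta/2,\delta/2]$. This error is independent of any collection of variables that includes the input and is independent of the dither [16].
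- A polynomial $Q$ of degree at most two in Gaussian variables satisfies $\|Q\|_p\le(p-1)\|Q\|_2$ for $p\ge2$ [17].
- Martingale differences in $\mathbb R^M$ satisfy $\|\sum_jm_j\|_p\le C_{p,M}(\sum_j\|m_j\|_p^2)^{1/2}$ for $p\ge2$, by the Burkholder and Minkowski inequalities [18].

### B.1. Wrap-Around Errors

**Lemma 2.** *Let $p\ge4$, $c_0=0$ and $\|c_t\|_p=O(\sqrt t)$. Suppose that $\|c_t-c_s\|_p\le\lambda\sqrt{t-s}$ for all $t>s\ge t_0$. With $f_\nu(x)=\langle x\rangle_{A4^\nu}-x$, the decoder (11) satisfies*
$$\hat c_t-c_t=\sum_sf_{\nu(s)}(c_s-c_{s'}),\tag{23}$$
*where $s$ runs over the positive terms of $t,t',t'',\dots$. For large $t$, each term with $s'>0$ has $L^2$ norm at most $2^{1-\nu(s)}\lambda(2\lambda/A)^{p/2-1}$, and the remaining term tends to zero in $L^2$. In particular,*
$$\limsup_t\|\hat c_t-c_t\|_2\le4\lambda(2\lambda/A)^{p/2-1}.\tag{24}$$

*Proof.* By (11), $\hat c_t-c_t$ is a multiple of $A4^{\nu(t)}$. Either $t'=0$ or $\nu(t')>\nu(t)$, so $\hat c_{t'}-c_{t'}$ is also such a multiple. Hence $\hat c_t-\hat c_{t'}=\langle c_t-c_{t'}\rangle_{A4^{\nu(t)}}$, and (23) follows by telescoping.

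We have $|f_\nu(x)|\le2|x|\,1\{|x|\ge A4^\nu/2\}$. If $\|x\|_p\le\lambda2^{\nu/2}$, then
$$\|f_\nu(x)\|_2\le2(\lambda2^{\nu/2})^{p/2}(A4^\nu/2)^{1-p/2}\le2^{1-\nu}\lambda(2\lambda/A)^{p/2-1}.$$
All indices $s$ in (23) exceed $t/2$ and have distinct values of $\nu(s)$. The estimate therefore applies to the terms with $s'>0$ once $t\ge2t_0$. For the term with $s'=0$, it applies with another constant in place of $\lambda$, and there $2^{\nu(s)}>t/2$. Summing over $\nu$ proves (24). ■

### B.2. The Local Filters

Put $e_{k,i}=\phi_{k,i-1}-w^o_{k,i}$. From (9),
$$y_{k,i}=w^o_{k,i}+n_{k,i}+\tilde n_{k,i},$$
where
$$n_{k,i}=R_k^{-1}u_{k,i}v_{k,i},\qquad\tilde n_{k,i}=(I-R_k^{-1}u_{k,i}u_{k,i}^\top)e_{k,i}.$$
Both noise terms are martingale differences given the path of the models. Moreover,
$$e_{k,i+1}=(1-\alpha)e_{k,i}+\alpha(n_{k,i}+\tilde n_{k,i})-(w^o_{k,i+1}-w^o_{k,i}).$$
Fix $p\ge4$. For small $\mu$, with a constant $\kappa$ independent of $\mu$ and of the biases,
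$$\|e_{k,i+1}\|_p\le(1-\alpha)^i\|e_{k,1}\|_p+\kappa\alpha\Big[\sum_{j\le i}(1-\alpha)^{2(i-j)}(1+\|e_{k,j}\|_p)^2\Big]^{1/2}+\frac{\kappa\beta_\mu}\alpha.$$
When $\kappa\sqrt\alpha<1/2$, the sequence $\|e_{k,i}\|_p$ is bounded. Its upper limit is then $O(\sqrt\alpha+\beta_\mu/\alpha)=o(1)$, uniformly over the biases. The eigenvalues of $F$ have order $\mu$, so
$$\limsup_i\Big\|\sum_{j\le i}(I-F)^{i-j}FP_k\tilde n_{k,j}\Big\|_p=o(\sqrt\mu).\tag{25}$$

Let $n_i=\sum_kP_kn_{k,i}$, an i.i.d. sequence with covariance $\Gamma$. Define the reference filter
$$\psi_i^\circ=(I-F)\psi^\circ_{i-1}+F(w_i^\star+n_i),$$
with an independent initial value $\psi_0^\circ\sim\mathcal N(0,V)$. By (2) and (25), the difference $\sum_k\psi_{k,i}-\psi_i^\circ$ is bounded in $L^p$, with upper limit $o(\sqrt\mu)$.

The reference filter is a linear Kalman filter in steady state. Its error $\psi_i^\circ-w_i^\star$ has covariance $V$ and is uncorrelated with the increments of $\psi^\circ$ up to time $i$. These increments are mutually uncorrelated, with covariance $F(V+\mu^2I+\Gamma)F=\mu^2I$. All their entries are Gaussian polynomials of degree at most two.

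Let $a_t^\circ$ be the entry of $\psi^\circ_{tT}/(\mu\sqrt T)$ corresponding to $a_t$. We have shown that
$$\|a_t^\circ-a_s^\circ\|_4\le3\sqrt{t-s},\qquad\limsup_t\|a_t-a_t^\circ\|_4=o(1).\tag{26}$$

### B.3. Error and Rate

By (8), the squared quantization steps sum to at most $\varepsilon^3\sum_kk^{-1-\varepsilon}\le2\varepsilon^2$. Thus $q_t$, a sum of independent centered uniform variables, is independent of the data and satisfies $\|q_t\|_4\le\varepsilon$. For small $\mu$, Lemma 2 applies with $p=4$ and $\lambda=5$. Since $A=200/\varepsilon$,
$$\limsup_t\|\hat c_t-a_t^\circ\|_2\le2\varepsilon+o(1).\tag{27}$$

Let $\zeta_t$ be the corresponding entry of $(\psi^\circ_{tT}-w^\star_{tT})/\sqrt\mu$. We claim that, uniformly over the biases,
$$\limsup_t\big|\mathbb E[\zeta_t(\hat c_t-a_t^\circ)]\big|=o(1).\tag{28}$$
The contribution of $q_t$ is zero, and that of $a_t-a_t^\circ$ vanishes by (26). By Lemma 2, the terms of (23) with $\nu(s)>\nu_0$ contribute $O(2^{-\nu_0})$. It remains to treat one fixed value $\nu(s)=\nu$.

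The pair $(\zeta_t,a_s^\circ-a^\circ_{s'})$ is centered and uncorrelated, because $s\le t$. Its variances converge as $\mu\to0$, and the second equals $2^\nu$. It consists of a Gaussian part plus an independent linear combination of the $n_i$ with coefficients $O(\sqrt\mu)$. By Lyapunov's central limit theorem, it converges to a pair of independent Gaussians along any sequence of indices with $\mu\to0$.

The difference $q_s-q_{s'}$ is independent of this pair and has a fixed law. Together with (26), this shows that $\zeta_t$ and $c_s-c_{s'}$ become independent when $t$ is taken large and then $\mu\to0$. The limit of $c_s-c_{s'}$ has a density, $f_\nu$ is continuous almost everywhere, and $\zeta_tf_\nu(c_s-c_{s'})$ is bounded in $L^2$. Its expectation therefore tends to zero, proving (28).

By (27) and (28), the estimate from round $t$ has mean-square-error, relative to $w^\star_{tT}$, at most
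$$\mu\big(\operatorname{Tr}\Gamma^{1/2}+4\varepsilon^2Mh+o(1)\big)$$
in steady state. The subsequent drift is independent of this estimate and adds $M\mu^2(i-tT)$ at time $i$. The mean age $i-tT$ is at most $T/2+2N$.

The long-run mean of $\nu(t)$ is one. Agent $k$ therefore sends on average at most $M(B_k+B_1+4)$ bits per round, including relaying, and (8) guarantees (5). We conclude that
$$\Delta^+\le(1+8\varepsilon^2)\frac{Mh}2\le(1+8\varepsilon^2)\frac{M^2}4\max_k\frac{(1+\varepsilon)\log k+C'\log(1/\varepsilon)}{r_k}$$
for a universal $C'$. Rescaling $\varepsilon$ proves the upper bound in (12). ■

## APPENDIX C. PROOF OF PROPOSITION 1

We keep the filters (9) and the notation of Appendix B. Now $P_k=I/N$, and $n_{k,i}-n_i$ is white with covariance $(N-1)\Gamma$ and uncorrelated with $n_i$. Define
$$\chi_{k,i}=(I-F)\chi_{k,i-1}+F(n_{k,i}-n_i),\qquad\chi_{k,0}=0.$$
Since the biases are constant, $N\psi_{k,i}$ is the sum of $\psi_i^\circ+\chi_{k,i}$, a convergent deterministic sequence, and a remainder whose $L^p$ norm has upper limit $o(\sqrt\mu)$.

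A $j$-step increment of $\psi^\circ$ has covariance $j\mu^2I$, which dominates the part due to the noises $n_i$. Hence a $j$-step increment of $\chi_k$ has covariance at most $(N-1)j\mu^2I$, and one of $\psi^\circ+\chi_k$ has covariance at most $Nj\mu^2I$.

Take $p=2+2\lceil\log N\rceil$, $\lambda=p+1$, and a power of two $A\in[4\lambda,8\lambda)$. Put $h=M(\log A+2)/\bar r$ and $T=\lceil h/\mu\rceil$. In round $t$, each agent quantizes the entries of $\sqrt N\psi_{k,tT}/(\mu\sqrt T)$ with unit step and subtractive dither, and broadcasts them modulo $A4^{\nu(t)}$. This meets (5). Everyone decodes each stream by (11), rescales, and sums.

The moment bound for Gaussian polynomials shows that Lemma 2 applies to each stream with these $p$ and $\lambda$, for small $\mu$. Each stream thus has a steady-state wrap-around error of at most $4\lambda/N$ in $L^2$. In units of $\mu\sqrt T$, the coding error in an entry of the sum is at most
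$$4\lambda/\sqrt N+1/\sqrt{12}+o(1),$$
which is bounded by a universal constant.

The error $\psi_i^\circ-w_i^\star$ is uncorrelated with $\chi_k$ and with the past increments of $\psi^\circ$. The proof of (28) therefore applies to each stream. Adding the drift between rounds gives $\Delta^+=O(Mh)$ with a universal constant. Since $\log A=O(\log\log N)$, this proves (15). ■
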